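# The Schrödinger Bridge between Spiked Gaussian Measures has Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge (SB) between two Gaussians is known in closed form, and it has been proposed as a prior for learning bridges between non-Gaussian data. We determine how much is then left to learn. Suppose that the marginals are arbitrary along $k$ directions and Gaussian in the others. In general, the non-Gaussian part of the bridge spreads to all $d$ dimensions. We prove that all but a fraction $\delta$ of its relative entropy is nevertheless captured by an SB problem in an explicit subspace of dimension
$$(1+o(1))\,\frac{k}{2\pi^2}\,\log\kappa\,\log\frac1\delta\qquad(\kappa\to\infty,\ \delta\to0),$$
where $\kappa$ is a condition number regularized by the noise. This dimension is optimal, including the constant. The result is independent of $d$, requires no smoothness or convexity, and is stable when the model holds only approximately. It persists at zero noise, where it reduces the dimension of quadratic optimal transport. The proof rests on a comparison principle: the non-Gaussian part of the cost depends on the covariances only through one $k\times k$ matrix function, and it is monotone in that function.

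## 1 Introduction

The Schrödinger bridge is the stochastic process closest to a reference diffusion among those with two prescribed marginals (Léonard, 2014). It is the dynamic form of entropy-regularized optimal transport (OT). Between Gaussians, the optimal coupling is explicit (Janati et al., 2020; Mallasto et al., 2022). Bunne et al. (2023) derived the drift of this *Gaussian Schrödinger bridge* (GSB) for a broad class of linear references. They then used it as a prior for non-Gaussian data and trained a neural network to supply the remaining drift.

That remaining drift is still an unknown function of $d$ variables. One would hope that it is simple when the data are non-Gaussian in only a few directions, as the principal components displayed by Bunne et al. suggest for single-cell data. The obstacle is that the optimal coupling does not respect these directions. It lowers its cost by moving mass along Gaussian directions correlated with them, then along directions correlated with those, and so on.

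We show that this cascade dies out exponentially fast, and we find its exact worst-case rate. Our **contributions** are as follows.

1. We reduce the SB between marginals with $k$ non-Gaussian directions to the GSB together with one SB in dimension $O(k\log\kappa\log(1/\delta))$, at relative error $\delta$ (Theorem 2). The subspace does not depend on the shape of the non-Gaussian part. The theorem covers arbitrary marginals of finite entropy, with an explicit term for the non-Gaussianity outside the chosen directions.

2. We prove a comparison principle for SBs over different Gaussian backgrounds (Theorem 1). It turns this nonlinear approximation problem into a linear one about resolvents.

3. We prove a matching lower bound (Theorem 3) and extend the reduction to unregularized OT (Corollary 1). For fixed $k$ and signal-to-noise ratio, we also compute the entropic cost to accuracy $\delta$ in $O(d^3)+\mathrm{poly}(1/\delta)$ operations (Corollary 2).

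## 2 Preliminaries on Gaussian Schrödinger Bridges

We write $\gamma$ for the standard Gaussian measure on any Euclidean space, and $|v|_A^2=\langle v,Av\rangle$. Throughout, $\xi=\mathcal N(m,\Sigma)$ and $\xi'=\mathcal N(m',\Sigma')$ are nondegenerate Gaussians on $\mathbb R^d$. They serve as approximations of the marginals $\mu$ and $\nu$, and they may or may not match their moments. Unless stated otherwise, we assume only that
$$\mathcal D:=\mathrm{KL}(\mu\|\xi)+\mathrm{KL}(\nu\|\xi')<\infty .$$

### 2.1 Static and Dynamic Formulations

For $\sigma>0$, the entropic OT problem is
$$\mathrm{OT}_\sigma(\mu,\nu)=\min_\pi\int|x_0-x_1|^2\,d\pi+2\sigma^2\,\mathrm{KL}(\pi\|\mu\otimes\nu),\tag{1}$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The SB $\mathbb P^\star$ with reference $\sigma W_t$ draws $(X_0,X_1)$ from the minimizer and joins the endpoints by a Brownian bridge. We denote the GSB between $\xi$ and $\xi'$ by $\mathbb P^{\mathcal N}$, and its affine drift by $f_{\mathcal N}$.

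Our relative entropy bounds depend only on the endpoint laws. They therefore hold for all the linear references of Bunne et al. (2023), with $\sigma$ replaced by the effective noise $\sigma_\star$ of that paper.

### 2.2 Canonical Coordinates

Take a singular value decomposition $\Sigma^{1/2}\Sigma'^{1/2}=O\Lambda O'^\top$, where $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$, and set
$$X=O^\top\Sigma^{-1/2}(X_0-m),\qquad Y=O'^\top\Sigma'^{-1/2}(X_1-m').$$
Both Gaussians become $\gamma$, and $\langle X_0-m,X_1-m'\rangle=\langle X,\Lambda Y\rangle$. From now on we regard $\mu$ and $\nu$ as the laws of $X$ and $Y$.

For a symmetric matrix $0\prec R\prec I$, define
$$\gamma_R=\mathcal N(0,\Gamma),\qquad\Gamma=\begin{pmatrix}I&R\\R&I\end{pmatrix},\qquad \mathcal H_R(\mu,\nu)=\min_\pi\mathrm{KL}(\pi\|\gamma_R),$$
where the minimum is again over couplings. We use the standard structure theorem for this problem (see Nutz, 2022): the minimizer is unique and has the form
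$$\pi=e^{\alpha(x)+\beta(y)}\gamma_R,\qquad \alpha\in L^1(\mu),\quad\beta\in L^1(\nu).\tag{2}$$

In these coordinates, the closed form says that $(X,Y)\sim\gamma_R$ under $\mathbb P^{\mathcal N}$, with
$$R=\mathrm{diag}(r_i),\qquad \frac{r_i}{1-r_i^2}=\frac{\lambda_i}{\sigma^2}.\tag{3}$$
For this $R$, the objective in (1) differs from $2\sigma^2\mathrm{KL}(\pi\|\gamma_R)$ by terms that depend only on the marginals. Hence
$$H:=\mathrm{KL}(\mathbb P^\star\|\mathbb P^{\mathcal N})=\mathcal H_R(\mu,\nu).$$
This number measures what the Gaussian prior leaves to be learned. Solving (3) also gives
$$1+\frac{\lambda_i}{\sigma^2}\le\frac1{1-r_i}\le1+\frac{2\lambda_i}{\sigma^2},\qquad \frac1{1-r_i^2}\le1+\frac{\lambda_i}{\sigma^2}.\tag{4}$$

## 3 The Spiked Schrödinger Bridge Problem and Analysis Overview

### 3.1 Spiked Marginals

For a subspace $F$, let $\mu_F$ be the image of $\mu$ under the orthogonal projection onto $F$. Let $\mu^F=\mu_F\otimes\gamma$ on $F\oplus F^\perp$. We call $\mu$ *spiked along $F$* if $\mu=\mu^F$. This is the model of non-Gaussian component analysis (Blanchard et al., 2006). If the two marginals are spiked along different subspaces, we take $F$ to be their sum.

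For general marginals, the distance from the model is
$$\eta=\mathrm{KL}(\mu\|\mu^F)+\mathrm{KL}(\nu\|\nu^F).\tag{5}$$

### 3.2 Reduced Bridges

Let $E$ be a subspace with orthogonal projection $\Pi$, and let $R_E$ be the restriction of $\Pi R$ to $E$. The *reduced bridge* $\mathbb P^E$ minimizes $\mathrm{KL}(\cdot\|\mathbb P^{\mathcal N})$ subject only to $\Pi X\sim\mu_E$ and $\Pi Y\sim\nu_E$.

Under $\mathbb P^{\mathcal N}$, the pair $(\Pi X,\Pi Y)$ has law $\gamma_{R_E}$. Finding $\mathbb P^E$ is therefore an entropic OT problem in dimension $\dim E$. If $\hat\alpha,\hat\beta$ are its potentials, then
$$\mathbb P^E=e^{\hat\alpha(\Pi X)+\hat\beta(\Pi Y)}\,\mathbb P^{\mathcal N}.$$
Integrating the logarithm of this density against $\mathbb P^\star$ gives the Pythagorean identity of Csiszár (1975):
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P^E)=\mathcal H_R(\mu,\nu)-\mathcal H_{R_E}(\mu_E,\nu_E).\tag{6}$$
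We ask how large $E$ must be for (6) to be at most $\delta H$.

**Technical challenges; related work.** Three lines of work bear on this question.

- **Exact splitting.** If $F$ is invariant under $R$, the problem factorizes and $E=F$ is exact. Such a splitting underlies the spiked transport model of Niles-Weed and Rigollet (2022) and the SB model with isotropic noise of Patarusau et al. (2026). Closest to our setting, Baptista et al. (2026) treat Gaussians whose covariances differ by finite rank. They describe the optimal map through the smallest invariant subspace containing the perturbation. Generically, that subspace is all of $\mathbb R^d$.

- **Transport built from a subspace.** Certified dimension reduction (Zahm et al., 2022) approximates a single measure by a spiked one. Lazy maps (Brennan et al., 2020) and subspace detours (Muzellec and Cuturi, 2019) build couplings from a chosen subspace. These couplings are generally not optimal for the full problem.

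- **Low-rank linear algebra.** Solutions of Lyapunov equations with low-rank data have rapidly decaying singular values (Beckermann and Townsend, 2017). So do low-rank updates of matrix functions (Beckermann et al., 2021). Such results are relevant when both marginals are Gaussian and the unknown is a matrix. Our unknowns are two functions that solve a nonlinear integral system.

**Our approach.** We differentiate the Schrödinger system, much as one differentiates the Monge–Ampère equation to obtain Sobolev estimates (Kolesnikov, 2013). The gradients of the potentials solve a linear equation in which all the nonlinearity is contained in one self-adjoint contraction. We know almost nothing about this contraction, but it commutes with $R$. It is therefore enough to approximate $(I+sR)^{-1}$ on $F$ for all $s\in[-1,1]$, which a rational Krylov subspace does.

The idea of replacing a large Gaussian environment by a small one with nearly the same response comes from quantum impurity problems (Wilson, 1975). Bravyi and Gosset (2017) used rational approximation to prove a compression theorem for fermionic ground states.

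## 4 A Comparison Principle for Gaussian Backgrounds

### 4.1 A Linear Equation for the Potentials

Let $(X,Y)$ have the optimal law (2). On $\mathsf H=L^2(\mu)\oplus L^2(\nu)$, define the self-adjoint contraction
$$Q(f,g)=\big(\mathbb E[g(Y)\mid X],\ \mathbb E[f(X)\mid Y]\big).$$
We view a pair of vector fields as an element of $\mathbb R^d\otimes\mathsf H$.

**Lemma 1.** *Let $\mu=p\gamma$ and $\nu=p'\gamma$, where $\log p$ and $\log p'$ are smooth and bounded, with bounded gradients. Put $z=(\nabla\log p,\nabla\log p')$ and $w=(\nabla\alpha,\nabla\beta)$. Then $w\in\mathbb R^d\otimes\mathsf H$, and*
$$(I+R\otimes Q)\,w=z,\qquad \big\langle w,\big((I-R)\otimes Q^2\big)w\big\rangle\le4\,\mathcal H_R(\mu,\nu).\tag{7}$$
*Along a smooth curve $R_\theta$, the function $\mathcal H_{R_\theta}(\mu,\nu)$ is locally Lipschitz. For almost every $\theta$, with $w$ and $Q$ taken at $R_\theta$,*
$$\frac{d}{d\theta}\mathcal H_{R_\theta}(\mu,\nu)=-\frac12\big\langle w,(\dot R_\theta\otimes Q)w\big\rangle.\tag{8}$$

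### 4.2 Comparing Two Backgrounds

A *background* is a pair $(R,U)$, where $0\prec R\prec I$ acts on some $\mathbb R^d$ and $U:\mathbb R^k\to\mathbb R^d$ is an isometry. Fix two probability densities $p,p'$ of finite entropy relative to $\gamma$ on $\mathbb R^k$, and let
$$\mathcal H(R,U)=\mathcal H_R\big(p(U^\top\cdot)\gamma,\ p'(U^\top\cdot)\gamma\big).$$
For $s\in[-1,1]$, define the $k\times k$ matrices
$$G(s)=U^\top(I+sR)^{-1}U,\qquad N(s)=s^2\,U^\top(I-R)(I+sR)^{-2}U .$$

**Theorem 1.** *Let $(R_0,U_0)$ and $(R_1,U_1)$ be backgrounds, possibly in different dimensions, and let $\epsilon\ge0$. Suppose that*
$$G_1(s)-G_0(s)\preceq\epsilon\,N_i(s)\qquad\text{for all }s\in[-1,1]\text{ and }i=0,1.$$
*Then, for every $p$ and $p'$,*
$$\mathcal H(R_1,U_1)\le e^{2\epsilon}\,\mathcal H(R_0,U_0).$$

Both results are proved in Appendix A.

**An important implication.** With $\epsilon=0$, the theorem says that $\mathcal H$ depends on the background only through $G$, and that it increases with $G$. The hypothesis does not involve $p$ or $p'$. A small background that reproduces $G$ accurately therefore reproduces the cost of every spiked problem at once.

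## 5 Logarithmic Rank of General Spiked Bridges

### 5.1 Rational Krylov Subspaces

We need the following bound on Zolotarev numbers (Beckermann and Townsend, 2017). For $b>1$, there is a real rational function $\phi$ of degree at most $n$ with
$$\frac{\sup_{[1,b]}|\phi|}{\inf_{[-b,-1]}|\phi|}\le4\exp\Big(-\frac{\pi^2n}{\log4b}\Big).$$

Fix $\kappa\ge2$ and $\delta\in(0,1)$, and set
$$n=\Big\lceil\frac{\log(32\kappa)\log(512/\delta)}{2\pi^2}\Big\rceil,\qquad J=\lceil\log_2\kappa\rceil .$$
The map $x\mapsto x/(2-x)$ sends $[1/\kappa,1]$ to $[1/(2\kappa-1),1]$, and it sends the complement of $(0,2)$ into $[-\infty,0]$. These two intervals are Möbius equivalent to $[1,b]$ and $[-b,-1]$ when $(1+b)^2/(4b)=2\kappa-1$, and then $b\le8\kappa$. Hence there are coprime real polynomials $\phi_1,\phi_2$ of degree at most $n$ such that $\phi=\phi_1/\phi_2$ satisfies
$$\frac{\sup_{[1/\kappa,1]}|\phi|^2}{\inf_{\mathbb R\setminus(0,2)}|\phi|^2}\le\frac\delta{32}.\tag{9}$$

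Let $q(x)=\phi_2(x)\prod_{j=1}^J(x+2^{-j})$. For a symmetric matrix $K$ with spectrum in $[1/\kappa,1]$ and a subspace $F$ of dimension $k$, define
$$E(K,F)=\mathrm{span}\{K^i\,q(K)^{-1}f:\ f\in F,\ 0\le i\le n+J\}.$$
This subspace contains $F$, and
$$\dim E(K,F)\le k\Big(\frac{\log(32\kappa)\log(512/\delta)}{2\pi^2}+\log_2\kappa+3\Big).\tag{10}$$

**Lemma 2.** *Let $R=I-\varepsilon K$ with $0<\varepsilon<1$. For $f\in F$ and $s\in[-1,1]$, the vector $v=(I+sR)^{-1}f$ satisfies*
$$\min_{v'\in E(K,F)}|v-v'|^2_{I+sR}\le\frac\delta8\,s^2\,|v|^2_{I-R}.$$

### 5.2 Main Result

Let $R$ be given by (3), and let $\kappa\ge2$ be any upper bound on the condition number of $I-R$. By (4), one may take
$$\kappa=2\,\frac{\sigma^2+\lambda_1}{\sigma^2+\lambda_d}.$$
This choice stays bounded as $\lambda_d\to0$ at fixed noise. It also stays bounded as $\sigma\to0$ at fixed covariances.

**Theorem 2.** *Let $F$ be any subspace of dimension $k$, and let $E=E(K,F)$ with $K=(I-R)/(1-r_d)$. The dimension of $E$ satisfies (10), and the following holds.*

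1. *If $\mu$ and $\nu$ are spiked along $F$, then*
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P^E)\le\delta\,\mathrm{KL}(\mathbb P^\star\|\mathbb P^{\mathcal N}).$$
2. *For arbitrary $\mu$ and $\nu$, with $\eta$ as in (5),*
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P^E)\le\delta H+12\sqrt{(1+\lambda_1/\sigma^2)\,\eta\,H}.$$

For example, $\kappa=10^3$ and $\delta=10^{-3}$ give $n=7$ and $J=10$. Then $18k$ directions suffice, whatever the value of $d$. The proofs for this section are in Appendix B.

**The drift.** The reduced bridge is a Doob transform of the GSB. Its drift is
$$b^E_t=f_{\mathcal N}(t,\cdot)+\sigma^2\nabla\log\varphi_t,\qquad \varphi_t(x)=\mathbb E^{\mathcal N}\big[e^{\hat\beta(\Pi Y)}\mid X_t=x\big].$$
The function $\varphi_t$ depends on $x$ only through the $\dim E$ affine features $\mathbb E^{\mathcal N}[\Pi Y\mid X_t=x]$, which are explicit. By Girsanov's theorem, the bounds of Theorem 2 also bound
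$$\frac1{2\sigma^2}\,\mathbb E^\star\int_0^1|b^\star_t(X_t)-b^E_t(X_t)|^2\,dt,$$
where $b^\star$ is the true drift. A learned correction to the GSB thus needs only these features as inputs.

**Zero noise.** Minimizing $\mathbb E|X_0-X_1|^2$ over couplings is equivalent to computing
$$\mathcal W_\Lambda(\mu,\nu)=\min_\pi\mathbb E|X-Y|_\Lambda^2 .$$
When $\xi,\xi'$ match the moments of $\mu,\nu$, this is the error $W_2^2(\mu,\nu)-W_2^2(\xi,\xi')$ of the Gaussian formula, computed in the original coordinates. The Gaussian optimal map is $Y=X$.

**Corollary 1.** *Let $\mu,\nu$ be spiked along $F$, with finite second moments. They need not have densities. Take $\kappa=\max(2,\lambda_1/\lambda_d)$, $E=E(\lambda_d\Lambda^{-1},F)$ and $E'=E+\Lambda^{-1}E$, so that $\dim E'\le\dim E+k$.*

1. *Every optimal coupling satisfies $\mathbb E\min_{v\in\Lambda^{-1}E}|X-Y-v|^2_\Lambda\le\delta\,\mathcal W_\Lambda$.*
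2. *Solving OT on $E'$ and applying the Gaussian map on $E'^\perp$ gives an exact coupling of $\mu$ and $\nu$ whose cost is at most $\mathcal W_\Lambda/(1-\delta)$.*
3. *If $\mathcal D<\infty$ and $\delta\le1/2$, there is a coupling that uses the Gaussian map outside a subspace of dimension $O(k\log^2(1/\delta))$ and has cost at most $\mathcal W_\Lambda+16\delta\lambda_1\mathcal D$. The implied constant is universal.*

**Examples of spiked marginals.** The first part of Theorem 2 applies to any two measures from the following list.

- Factor models $AZ+\zeta$, where $Z$ is any low-dimensional, square-integrable latent variable and $\zeta$ is independent nondegenerate Gaussian noise.
- Gaussian mixtures whose components share a covariance. The two marginals may use different covariances.
- Posteriors with a Gaussian prior and an arbitrary likelihood of a few linear measurements, provided that $\mathcal D<\infty$.

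## 6 Optimality and Computation

The next theorem shows that no choice of subspace can improve the leading term of (10). This remains true if the subspace is adapted to the marginals and the approximation need not be Markov.

**Theorem 3.** *Let $k\ge1$, $\kappa\ge2$, $a>0$ and $\sigma>0$. There are Gaussians $\xi,\xi'$ with $\mathrm{cond}(I-R)\le\kappa$, and marginals spiked along $k$ directions with $H>0$, that have the following property. If the density of a probability measure $\mathbb P'$ with respect to $\mathbb P^{\mathcal N}$ depends on at most $2ak\log\kappa$ linear functionals of $(X,Y)$, then*
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P')\ge\frac{e^{-2\pi^2(a+1)}}{5(a+1)}\,H.$$

The reduced bridge $\mathbb P^E$ uses $2\dim E$ functionals. Theorems 2 and 3 therefore determine the worst-case dimension needed for relative error $\delta$. It is asymptotic to $\frac{k}{2\pi^2}\log\kappa\log\frac1\delta$ as $\kappa\to\infty$ and $\delta\to0$.

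Because this dimension is logarithmic, a solver whose cost is exponential in the dimension becomes polynomial in $1/\delta$.

**Corollary 2.** *Let $\mu,\nu$ be spiked along $F$, and let $\xi,\xi'$ match their first two moments. Suppose that $k$, $\lambda_1/\sigma^2$ and $\mathcal D$ are at most $M$, and that $e^{|x|^2/M}$ has integral at most $2$ under $\mu_F$ and $\nu_F$. Given $\xi,\xi',F$ and $\delta\le1/2$, one can estimate $\mathrm{OT}_\sigma(\mu,\nu)/\sigma^2$ with expected absolute error at most $\delta$. This takes $\delta^{-C}$ samples and $O(d^3)+\delta^{-C}$ real arithmetic operations, where $C$ depends only on $M$.*

The proofs are in Appendices C and D.

## 7 Conclusion and Future Work

For spiked marginals, the Gaussian closed form solves all but a logarithmically small part of the SB problem. Each non-Gaussian direction of the data adds logarithmically many directions to the bridge. These directions can be computed before any training, and their worst-case number is known to leading order. It would be interesting to find an analogue for three or more marginals, where the Gaussian correlations cannot in general be diagonalized together.

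**Limitation of our framework.** We take $F$ as given and do not analyze its estimation. The reduction still needs dense $d\times d$ linear algebra once. The example in Theorem 3 is a low-rank change of covariance, so its background does not match the moments. We have not shown that the constant $1/(2\pi^2)$ remains optimal when moment matching is imposed.

## A Proof of the Comparison Principle

### A.1 Stability in the Marginals

Write $D(\mu)=\mathrm{KL}(\mu\|\gamma)$ and $L=(1-\|R\|^2)^{-1/2}$. In the appendices, $W_2$ is computed in canonical coordinates.

**Lemma A.1.** *For measures of finite entropy relative to $\gamma$,*
$$\Big|\sqrt{\mathcal H_R(\mu,\nu)}-\sqrt{\mathcal H_R(\tilde\mu,\nu)}\Big|\le\frac L{\sqrt2}W_2(\mu,\tilde\mu)+\Big|\sqrt{D(\mu)}-\sqrt{D(\tilde\mu)}\Big|.$$
*The same bound holds in the second marginal.*

*Proof.* Put $B=I-R^2$, and let $\pi_x$ be the law of $Y$ given $X=x$. By the chain rule,
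$$\mathcal A(\mu):=\mathcal H_R(\mu,\nu)-D(\mu)=\min_\pi\mathbb E\,\mathrm{KL}\big(\pi_X\|\mathcal N(RX,B)\big).$$
For a measure $\rho$ with mean $m_\rho$,
$$\mathrm{KL}\big(\rho\|\mathcal N(y,B)\big)=\mathrm{KL}\big(\rho\|\mathcal N(m_\rho,B)\big)+\tfrac12|m_\rho-y|^2_{B^{-1}}.\tag{A.1}$$
The square root of (A.1) is therefore $1/\sqrt2$-Lipschitz in $y$ for the norm $|\cdot|_{B^{-1}}$.

Take the optimal $\pi$. Couple $\tilde X\sim\tilde\mu$ to $X$ optimally for $W_2$, and conditionally independently of $Y$. Convexity of relative entropy gives
$$\mathcal A(\tilde\mu)\le\mathbb E\,\mathrm{KL}\big(\pi_X\|\mathcal N(R\tilde X,B)\big).$$
By Minkowski's inequality, $\sqrt{\mathcal A(\tilde\mu)}\le\sqrt{\mathcal A(\mu)}+LW_2(\mu,\tilde\mu)/\sqrt2$. The same holds with $\mu$ and $\tilde\mu$ exchanged. Since $\sqrt{\mathcal H_R}$ is the Euclidean norm of $(\sqrt{\mathcal A},\sqrt D)$, the lemma follows. ∎

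### A.2 Proof of Lemma 1

**Regularity and the linear equation.** Let $(\zeta_1,\zeta_2)=\Gamma^{-1}(X,Y)$. Explicitly,
$$\zeta_1=B^{-1}(X-RY),\qquad\zeta_2=B^{-1}(Y-RX).$$
The first marginal constraint in (2) reads
$$p(x)=e^{\alpha(x)}\int e^{\beta(y)}\,\mathcal N(Rx,B)(dy)\qquad\text{for almost every }x.$$
The integral is a Gaussian factor times a Laplace transform. Its domain of finiteness is convex and has full measure, so it is finite and smooth everywhere. Thus $\alpha$ has a smooth version, and differentiation gives
$$\nabla\log p(X)=\nabla\alpha(X)+R\,\mathbb E[\zeta_2\mid X].\tag{A.2}$$
In particular, $\nabla\alpha\in L^2(\mu)$. The same argument applies to $\beta$.

It follows that $\pi$ has a smooth positive density whose score $(\nabla\alpha-\zeta_1,\nabla\beta-\zeta_2)$ lies in $L^2(\pi)$. Integrating the $y$-gradient of this density over $y$ gives
$$\mathbb E[\nabla\beta(Y)\mid X]=\mathbb E[\zeta_2\mid X]=B^{-1}\big(\mathbb E[Y\mid X]-RX\big).\tag{A.3}$$
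Equations (A.2) and (A.3), with their counterparts for $Y$, state that $(I+R\otimes Q)w=z$.

**The energy bound.** By (A.1) and (A.3),
$$\mathbb E\,\big|\mathbb E[\nabla\beta(Y)\mid X]\big|_B^2\le2\mathcal A(\mu)\le2\mathcal H_R(\mu,\nu).$$
Add the corresponding bound for $\nabla\alpha$, and use $I-R\preceq B$. This proves the inequality in (7).

**The derivative.** For a fixed coupling of finite entropy, with $\zeta=(\zeta_1,\zeta_2)$,
$$\frac d{d\theta}\mathrm{KL}(\pi\|\gamma_{R_\theta})=-\frac12\mathrm{tr}\Big[\dot\Gamma\,\big(\mathbb E\zeta\zeta^\top-\Gamma^{-1}\big)\Big].\tag{A.4}$$
This is locally bounded, uniformly over couplings, because the marginals have fixed second moments. Hence the minimum is locally Lipschitz. Wherever it is differentiable, its derivative equals (A.4) at the optimal coupling.

Only the off-diagonal blocks of $\dot\Gamma$ are nonzero. Integration by parts in $x$ gives $\mathbb E[(\nabla\alpha-\zeta_1)\zeta_2^\top]=-(\Gamma^{-1})_{12}$. Together with (A.3), this yields
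$$\mathbb E[\zeta_1\zeta_2^\top]-(\Gamma^{-1})_{12}=\mathbb E[\nabla\alpha\,\zeta_2^\top]=\mathbb E[\nabla\alpha\,\nabla\beta^\top],$$
which is a form of the identity of Price (1958). So (A.4) equals $-\mathbb E\langle\nabla\alpha,\dot R\,\nabla\beta\rangle$, and this is (8). ∎

### A.3 Proof of Theorem 1

**Reduction to smooth densities.** Truncate $p$ and $p'$ in height and support, mollify, add a small constant, and normalize. This approximates the measures in $W_2$, and their entropies converge. By Lemma A.1, we may assume that $p,p'$ are smooth, positive, and constant outside a compact set. Lemma 1 then applies.

**Interpolation.** On the direct sum of the two spaces, put
$$\bar R=R_0\oplus R_1,\qquad V_\theta=(\cos\theta\,U_0,\ \sin\theta\,U_1),\qquad0\le\theta\le\pi/2,$$
and let $\mathcal H(\theta)=\mathcal H(\bar R,V_\theta)$. At each endpoint, one summand carries only an independent Gaussian factor. Data processing and the product coupling then show that
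$$\mathcal H(0)=\mathcal H(R_0,U_0),\qquad\mathcal H(\pi/2)=\mathcal H(R_1,U_1).$$
The matrix functions of the background $(\bar R,V_\theta)$ are
$$G^\theta=\cos^2\theta\,G_0+\sin^2\theta\,G_1,\qquad N^\theta=\cos^2\theta\,N_0+\sin^2\theta\,N_1 .$$
By hypothesis, $\partial_\theta G^\theta(s)\preceq\epsilon\sin(2\theta)\,N^\theta(s)$ for all $s\in[-1,1]$.

Let $O_\theta$ rotate by the angle $\theta$ in each of the $k$ planes spanned by $(U_0e_j,0)$ and $(0,U_1e_j)$. Then $V_\theta=O_\theta V_0$. So $(\bar R,V_\theta)$ is orthogonally equivalent to $(R^\theta,V_0)$, where $R^\theta=O_\theta^\top\bar RO_\theta$. In this representation the marginals do not depend on $\theta$. Their scores take values in the range of $V_0$, so $z=(V_0\otimes I)z_0$ for some $z_0\in\mathbb R^k\otimes\mathsf H$.

**A differential inequality.** Let $Q_\theta$ be the operator of Section 4.1 at $R^\theta$. For a continuous matrix function $A$ on $[-1,1]$, write
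$$A(Q_\theta)=\sum_{i,j}e_ie_j^\top\otimes A_{ij}(Q_\theta).$$
By the spectral theorem, this operation preserves products, adjoints, and the semidefinite order.

By (7), $w=(I+R^\theta\otimes Q_\theta)^{-1}z$. Also,
$$\partial_\theta G^\theta(s)=-s\,V_0^\top(I+sR^\theta)^{-1}\dot R^\theta(I+sR^\theta)^{-1}V_0.$$
Hence (8) and the inequality in (7) become
$$\dot{\mathcal H}(\theta)=\tfrac12\big\langle z_0,(\partial_\theta G^\theta)(Q_\theta)z_0\big\rangle,\qquad\big\langle z_0,N^\theta(Q_\theta)z_0\big\rangle\le4\mathcal H(\theta).$$
It follows that $\dot{\mathcal H}\le2\epsilon\sin(2\theta)\,\mathcal H$ almost everywhere. Grönwall's inequality completes the proof. ∎

## B Proof of the Dimension Reduction

### B.1 Proof of Lemma 2

For $s\ne0$, let $x_s=(1+s)/(s\varepsilon)$ and $\ell=|x_s|$. Then $x_s\le0$ if $s<0$, and $x_s\ge2$ if $s>0$. By continuity in $s$, we may assume that $s\neq0$ and $q(x_s)\ne0$. For $x\in[1/\kappa,1]$ and $r=1-\varepsilon x$,
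$$1+sr=|s|\,\varepsilon\,|x-x_s|,\qquad \frac1{|s|}=|\varepsilon x_s-1|\le1+\ell.$$
Therefore
$$1+sr\le s^2(1-r)\,\frac{(x+\ell)(1+\ell)}x.\tag{B.1}$$

We choose a rational function $\psi$ with $\psi(x_s)=1$ and
$$\psi(x)^2(x+\ell)(1+\ell)\le4x\qquad\text{on }[1/\kappa,1].\tag{B.2}$$
There are three cases.

- If $\ell\ge1$, take $\psi(x)=x/x_s$. Both $x+\ell$ and $1+\ell$ are at most $2\ell$.
- If $\ell<1/\kappa$, take $\psi=1$. Here $x+\ell\le2x$ and $1+\ell\le2$.
- If $1/\kappa\le\ell<1$, then $x_s=-\ell$. Choose $j\in\{1,\dots,J\}$ with $\ell/2<2^{-j}\le\ell$, and take
$$\psi(x)=\frac{x}{x+2^{-j}}\cdot\frac{\ell-2^{-j}}{\ell}.$$
On $[1/\kappa,1]$ we have $0\le\psi(x)\le x/(x+\ell)$, which gives (B.2).

Let $\chi=\psi\phi/\phi(x_s)$. In each case $q(1-\chi)$ is a polynomial of degree at most $n+J+1$ that vanishes at $x_s$. Thus $(1-\chi(x))/(x-x_s)$ is a polynomial of degree at most $n+J$ divided by $q$. Since $I+sR=-s\varepsilon(K-x_sI)$, the vector $v'=(I-\chi(K))v$ belongs to $E(K,F)$.

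By (9), (B.1) and (B.2),
$$\chi(x)^2(1+sr)\le\frac\delta8\,s^2(1-r)$$
on the spectrum of $K$. Since $v-v'=\chi(K)v$, the lemma follows. ∎

### B.2 Proof of Theorem 2

**Spiked marginals.** We prove a slightly more general statement. If $K$ has spectrum in $[1/\kappa,1]$, $R=I-\varepsilon K$ with $0<\varepsilon<1$, and $E=E(K,F)$, then
$$\mathcal H_{R_E}(\mu_E,\nu_E)\ge(1-\delta)\,\mathcal H_R(\mu,\nu).\tag{B.3}$$
By (6), this implies part 1.

Let $U$ be an isometry onto $F$. We compare the background $(R,U)$ on $\mathbb R^d$ with the background $(R_E,U)$ on $E$. Denote their matrix functions by $G,N$ and $\hat G,\hat N$. For $c\in\mathbb R^k$, put
$$v=(I+sR)^{-1}Uc,\qquad\hat v=(I+sR_E)^{-1}Uc.$$
The vector $\hat v$ is the orthogonal projection of $v$ onto $E$ in the norm $|\cdot|_{I+sR}$. By Pythagoras and Lemma 2,
$$c^\top\big(G(s)-\hat G(s)\big)c=|v-\hat v|^2_{I+sR}\le\frac\delta8\,s^2|v|^2_{I-R}=\frac\delta8\,c^\top N(s)c.$$
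Since $I-R\preceq I+sR$, the same estimate gives $|v-\hat v|_{I-R}\le\frac12|v|_{I-R}$. Hence $|v|_{I-R}\le2|\hat v|_{I-R}$, which implies $N\preceq4\hat N$.

Theorem 1 now applies with $\epsilon=\delta/2$. It gives $\mathcal H_R(\mu,\nu)\le e^\delta\mathcal H_{R_E}(\mu_E,\nu_E)$, and (B.3) follows.

**Arbitrary marginals.** Let $\eta_\mu=\mathrm{KL}(\mu\|\mu^F)$. The chain rule gives $D(\mu)=D(\mu^F)+\eta_\mu$. The inequality $W_2^2(\rho,\gamma)\le2D(\rho)$ of Talagrand (1996), applied conditionally on the $F$-component, gives $W_2^2(\mu,\mu^F)\le2\eta_\mu$. The same holds for $\nu$. Two applications of Lemma A.1 yield
$$\Big|\sqrt{\mathcal H_R(\mu,\nu)}-\sqrt{\mathcal H_R(\mu^F,\nu^F)}\Big|\le2L(\sqrt{\eta_\mu}+\sqrt{\eta_\nu})\le L\sqrt{8\eta}.\tag{B.4}$$
The same bound holds for the problem on $E$, because $\|R_E\|\le\|R\|$ and projection decreases relative entropy. Applying (B.3) to $\mu^F$ and $\nu^F$, we obtain
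$$\sqrt{\mathcal H_{R_E}(\mu_E,\nu_E)}\ge\sqrt{(1-\delta)H}-2L\sqrt{8\eta}.$$
For nonnegative numbers, $a\ge b-c$ implies $a^2\ge b^2-2bc$. Hence
$$\mathcal H_{R_E}(\mu_E,\nu_E)\ge(1-\delta)H-12L\sqrt{\eta H}.$$
Part 2 follows from (6), since $L^2\le1+\lambda_1/\sigma^2$ by (4). ∎

### B.3 Proof of Corollary 1

Rescale the cost so that $\lambda_d=1$, and put $K=\Lambda^{-1}$. First assume that $\mathcal D<\infty$. For $R=I-\varepsilon K$, the negative log-density of $\gamma_R$ is
$$\frac1{4\varepsilon}|x-y|^2_{K^{-1}}+\frac14|x+y|^2_{(I+R)^{-1}}+O\Big(\log\frac1\varepsilon\Big).$$
The entropic cost converges to the unregularized cost (Carlier et al., 2017), so $4\varepsilon\mathcal H_R\to\mathcal W_{K^{-1}}$ as $\varepsilon\to0$. The subspace $E$ does not depend on $\varepsilon$, and $R_E=I-\varepsilon K_E$. Thus (B.3) gives
$$\mathcal W^-:=\mathcal W_{(K_E)^{-1}}(\mu_E,\nu_E)\ge(1-\delta)\,\mathcal W_\Lambda(\mu,\nu).\tag{B.5}$$
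Both sides are continuous in $W_2$. Approximating $\mu_F$ and $\nu_F$ removes the assumption $\mathcal D<\infty$.

**Part 1.** The $\Lambda$-orthogonal projection of a vector $u$ onto $KE$ is $K(K_E)^{-1}\Pi u$. Hence
$$|u|_\Lambda^2=|\Pi u|^2_{(K_E)^{-1}}+\min_{v\in KE}|u-v|^2_\Lambda.$$
Apply this to $u=X-Y$ under an optimal coupling. The first term on the right has expectation at least $\mathcal W^-$, so (B.5) proves part 1. We also see that $\mathcal W^-\le\mathcal W_\Lambda$.

**Part 2.** Since $F\subset E'$, the coupling in the statement has the correct marginals. Its cost is $\mathcal W^+=\mathcal W_{\Lambda_{E'}}(\mu_{E'},\nu_{E'})$.

Let $\tilde K=(\Lambda_{E'})^{-1}$, acting on $E'$. Its spectrum lies in $[1/\kappa,1]$. For $v\in E$ we have $Kv\in E'$ and $\Lambda_{E'}Kv=v$, so $\tilde Kv=Kv$. In particular, $\tilde K_E=K_E$.

For $g=q(K)^{-1}f$ with $f\in F$, induction gives $\tilde K^ig=K^ig$ for $i\le n+J$. Thus $q(\tilde K)g=f$, and $E(\tilde K,F)=E$. Applying (B.5) on $E'$ with $\tilde K$ gives
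$$(1-\delta)\mathcal W^+\le\mathcal W^-\le\mathcal W_\Lambda.$$

**Part 3.** Let $(X,Y)$ be optimal for $\mathcal W_\Lambda$, and let $\rho$ be the law of $(X+Y)/2$. After the change of variables $\Lambda^{1/2}$, the measure $\rho$ is a Wasserstein midpoint. Negative differential entropy is displacement convex (McCann, 1997). Together with the parallelogram identity, this gives
$$0\le D(\rho)\le\tfrac12\mathcal D-\tfrac18\mathbb E|X-Y|^2.$$
So $\mathbb E|X-Y|^2\le4\mathcal D$.

The matrix $\Lambda'=\Lambda+\delta\lambda_1I$ has condition number at most $2/\delta$. Testing with $(X,Y)$ shows that
$$\mathcal W_{\Lambda'}\le\mathcal W_\Lambda+4\delta\lambda_1\mathcal D\le6\lambda_1\mathcal D.$$
Apply part 2 to $\Lambda'$. By (10), the subspace has dimension $O(k\log^2(1/\delta))$. The $\Lambda$-cost of the resulting coupling is at most $(1+2\delta)\mathcal W_{\Lambda'}\le\mathcal W_\Lambda+16\delta\lambda_1\mathcal D$. ∎

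## C Proof of Theorem 3

**The example.** Put $h=1/(a+1)$ and $d_0=\lfloor h^{-1}\log\kappa\rfloor+1$. For $1\le i\le d_0$, define
$$\omega_i=e^{-ih},\qquad r_i=\frac{1-\omega_i}{1+\omega_i},\qquad u_i=(1+r_i)^{1/2}\omega_i^{1/4}.$$
The matrix $R=\mathrm{diag}(r_i)$ satisfies $\mathrm{cond}(I-R)\le e^{(d_0-1)h}\le\kappa$. Up to the order of the coordinates, it arises from (3) with $\Sigma=\Sigma'=\sigma^2R(I-R^2)^{-1}$. For small $\tau>0$, take
$$\mu=\mathcal N\big(0,(I+\tau uu^\top)^{-1}\big),\qquad\nu=\mathcal N\big(0,(I-\tau uu^\top)^{-1}\big).$$
Both are spiked along $u$. The example is the product of $k$ copies of this problem, in dimension $d=kd_0$. We first compute with one copy.

**Expansion of the bridge.** By the Gaussian closed form, the optimal coupling is Gaussian and depends smoothly on $\tau$. By (2), its precision matrix is $\Gamma^{-1}+\tau\,\mathrm{diag}(A,A')+O(\tau^2)$. Differentiating the marginal constraints gives
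$$A+RA'R=uu^\top,\qquad A'+RAR=-uu^\top.$$
Hence $A'=-A$ and $A_{ij}=u_iu_j/(1-r_ir_j)$.

The coordinates $(2(I-R))^{-1/2}(x-y)$ and $(2(I+R))^{-1/2}(x+y)$ turn $\gamma_R$ into $\gamma$. In them, the precision matrix is $I+\tau M+O(\tau^2)$, where
$$M=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad T=(I-R)^{1/2}A(I+R)^{1/2}.$$
Using $1-r_ir_j=\frac12(1+r_i)(1+r_j)(\omega_i+\omega_j)$, we find that $T$ is a Toeplitz matrix:
$$T_{ij}=g\big((j-i)h\big),\qquad g(y)=\frac{e^{y/4}}{\cosh(y/2)}.$$

**Singular values of $T$.** We use the integral
$$\int_{\mathbb R}\frac{e^{cy}}{\cosh(y/2)}\,dy=\frac{2\pi}{\cos\pi c},\qquad|\mathrm{Re}\,c|<\tfrac12 .$$
It shows that $\int g=2\sqrt2\pi$, and that the even part of $g$ has Fourier transform
$$2\sqrt2\pi\,\frac{\cosh\pi v}{\cosh2\pi v}\ge2\sqrt2\pi\,e^{-\pi|v|}.$$
By Poisson summation, the Toeplitz symbol of $(T+T^\top)/2$ is at least $2\sqrt2\pi h^{-1}e^{-\pi^2/h}$. The same number therefore bounds the smallest singular value $s_{\min}$ of $T$ from below.

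The function $g$ is unimodal and at most $2$. So the largest singular value satisfies
$$s_{\max}\le\sum_{j\in\mathbb Z}g(jh)\le\frac{2\sqrt2\pi}h+2\le\frac{4\sqrt2\pi}h.$$
We conclude that
$$s_{\min}^2/s_{\max}^2\ge\tfrac14e^{-2\pi^2/h}.\tag{C.1}$$

**The lower bound.** Now take $k$ copies. The matrix $M$ has size $2d$, and its singular values lie in $[s_{\min},s_{\max}]$. In the whitened coordinates, let $P$ be the orthogonal projection onto the span of the functionals used by $\mathbb P'$. Its rank is at most $2ak\log\kappa\le2(1-h)d$.

The measures $\mathbb P'$ and $\mathbb P^{\mathcal N}$ have the same conditional law given these functionals. By the chain rule, $\mathrm{KL}(\mathbb P^\star\|\mathbb P')$ is at least $H$ minus the relative entropy between the laws of the functionals under $\mathbb P^\star$ and $\mathbb P^{\mathcal N}$. Expanding the Gaussian relative entropies gives, uniformly in $P$,
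$$\mathrm{KL}(\mathbb P^\star\|\mathbb P')\ge\frac{\tau^2}4\big(\|M\|_{\rm HS}^2-\|PMP\|_{\rm HS}^2\big)+O(\tau^3)\ge\frac{\tau^2}2\,hd\,s_{\min}^2+O(\tau^3).$$
Here we used $\|M\|_{\rm HS}^2-\|PMP\|_{\rm HS}^2\ge\|(I-P)M\|_{\rm HS}^2$. On the other hand,
$$H=\frac{\tau^2}4\|M\|_{\rm HS}^2+O(\tau^3)\le\frac{\tau^2}2\,d\,s_{\max}^2+O(\tau^3).$$
By (C.1), the ratio exceeds $\frac h5e^{-2\pi^2/h}$ for small enough $\tau$. ∎

## D Proof of Corollary 2

Here $C$ denotes constants that depend only on $M$. It suffices to reach error $C\delta$.

**Reduction.** Let $c_R=-\log\frac{d\gamma_R}{d(\gamma\otimes\gamma)}$, and define
$$\mathcal S_R(\mu,\nu)=\min_\pi\Big\{\int c_R\,d\pi+\mathrm{KL}(\pi\|\mu\otimes\nu)\Big\}=\mathcal H_R(\mu,\nu)-\mathcal D.$$
The difference between $2\sigma^2c_R(X,Y)$ and $|X_0-X_1|^2$ is a quadratic in $X_0$ plus a quadratic in $X_1$. The moments match and $\mathcal S_R(\gamma,\gamma)=0$, so
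$$\mathrm{OT}_\sigma(\mu,\nu)=\mathrm{OT}_\sigma(\xi,\xi')+2\sigma^2\mathcal S_R(\mu,\nu).$$
The first term on the right is known in closed form.

Applying (B.4) with $F=\{0\}$ gives $H\le C$. By Theorem 2, $\mathcal S_{R_E}(\mu_E,\nu_E)$ is within $C\delta$ of $\mathcal S_R(\mu,\nu)$. Moreover $\kappa\le2(1+M)$, so $\dim E\le C\log(1/\delta)$. The canonical coordinates, a basis of $E$, and $R_E$ can all be computed within the stated budget. We sample $\mu_E$ and $\nu_E$ by appending Gaussian coordinates to samples of $\mu_F$ and $\nu_F$.

**Truncation.** Condition both reduced marginals on a ball of squared radius $C\log(1/\delta)$. By the tail assumption, this moves them by at most $\delta^2$ in $W_2$ when $C$ is large enough. Gluing these $W_2$ couplings to the two ends of a coupling does not increase its mutual information. It changes the expectation of the quadratic $c_{R_E}$ by at most $C\delta$. We may therefore work with the truncated marginals, on whose supports $|c_{R_E}|\le B:=C\log(1/\delta)$.

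**Sampling.** We follow the duality argument of Rigollet and Stromme (2025). The value $\mathcal S_{R_E}$ is the maximum of the concave functional
$$\Phi(f,g)=\int f\,d\mu_E+\int g\,d\nu_E-\iint e^{f(x)+g(y)-c_{R_E}(x,y)}\,d\mu_E\,d\nu_E+1.$$
Let $\Phi_S$ be its version for $S$ independent samples from each marginal. By the Schrödinger equations, optimal potentials have oscillation at most $2B$. The maximizers of both functionals can therefore be chosen bounded by $3B$.

Let $(f,g)$ be the population maximizer, and let $\rho=e^{f+g-c_{R_E}}\le e^{7B}$. The variable $\Phi_S(f,g)$ has mean $\Phi(f,g)$ and standard deviation at most $e^{CB}/\sqrt S$.

The gradient of $\Phi_S$ at $(f,g)$, with respect to the empirical $L^2$ norms, has entries $1-S^{-1}\sum_j\rho(x_i,y_j)$ and the corresponding column averages. Each entry has conditional mean zero and standard deviation at most $e^{7B}/\sqrt S$. Concavity then gives
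$$0\le\mathbb E\big[\max\Phi_S-\Phi_S(f,g)\big]\le12B\,e^{7B}/\sqrt S.$$
Thus $S=\delta^{-C}$ samples suffice. Sinkhorn's algorithm computes $\max\Phi_S$ to accuracy $\delta$ in time polynomial in $S$, $B$ and $1/\delta$ (Altschuler et al., 2017). ∎
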